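# An additive lower bound on the parameter of self-concordant barriers on convex cones

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $K\subset\mathbb R^n$ be a regular convex cone. Hildebrand bounded the parameter of logarithmically homogeneous self-concordant barriers on $K$ by a function of the cross-ratios on $n$ chords through an interior point. We derive a second lower bound from the same cross-ratios. It is at most 3, and it exceeds the first on certain strongly degenerate configurations. The maximum of the two holds for all self-concordant barriers, homogeneous or not, and it adds up along every chain of faces of $K$, in particular over direct products. Combined with known barriers, this determines the optimal parameter of every product of three-dimensional power cones, exponential cones and symmetric cones. For logarithmically homogeneous barriers in dimension 3 we also reduce the constant in the width inequality of Pirau and Hildebrand, provided the two fibres are sufficiently far apart.

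## 1 Introduction

The iteration bound of an interior-point method grows with the parameter of its barrier. Let $K$ be a regular cone, i.e., a closed convex cone with nonempty interior $K^o$ that contains no line. A *$\nu$-barrier* on $K$ is a function $F:K^o\to\mathbb R$ with positive definite Hessian that tends to $+\infty$ at $\partial K$ and satisfies

$$|F'''(x)[h,h,h]|\le 2\|h\|_x^3,\qquad F'(x)[h]^2\le\nu\|h\|_x^2,\tag{1}$$

where $\|h\|_x^2=F''(x)[h,h]$. It is *logarithmically homogeneous* if $F(\lambda x)=F(x)-\nu\log\lambda$ for $\lambda>0$. We assume homogeneity only in Section 6.

Nesterov and Nemirovski [7, Sect. 2.3.4] bounded $\nu$ by the number of independent facets meeting at a point. Güler and Tunçel [2] settled the case of homogeneous cones. Hildebrand [3, Theorem 4.4] obtained a bound that is also informative for smooth cones. If the cross-ratios $q_k$ of his construction are nonnegative, which can always be arranged, it reads

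$$\nu\ge\nu_*=\max\Big\{S,\frac S{S-1}\Big\},\qquad S=\sum_kq_k.\tag{2}$$

This bound was recently surpassed on the power cone

$$\mathcal P_c=\{(a,b,z)\mid a,b\ge0,\ |z|\le a^cb^{1-c}\},\qquad 0<c\le\tfrac12 .$$

Zhang, Fu and Dai [9] proved that the least parameter of a logarithmically homogeneous barrier on $\mathcal P_c$ is

$$\nu_c=\frac3{1+c}.$$

Pirau and Hildebrand [8] extended their lower bound to arbitrary three-dimensional cones, in terms of the widths of fibres. Both bounds are at most 3, and both proofs rely on homogeneity. Bounds that grow with the dimension are known for $p$-norm cones [1, 8]; we do not improve these.

Conic programs are usually posed over products of many small cones, and the results of [8, 9] do not simply add over the factors. Freezing the other variables destroys homogeneity, and averaging over the scalings of a factor need not preserve (1).

Our main result, Theorem 4.3, strengthens (2) in two ways.

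- It supplements $\nu_*$ by explicit functions $\mu_i$ of the same cross-ratios. On some configurations $\nu_*$ is arbitrarily close to 2 while $\mu_1$ is arbitrarily close to 3. On $\mathcal P_c$ the supremum of the new bound over all configurations is exactly $\nu_c$.
- The combined bound holds without homogeneity and is additive along chains of faces. For instance, the optimal parameter of $\mathcal P_{c_1}\times\dots\times\mathcal P_{c_m}$ is $\sum_j\nu_{c_j}$ (Corollary 7.1).

The idea of following the transversal part of the Hessian along a line comes from [9] and was developed in [8]. Our proof of (2) without homogeneity is Nesterov's argument with recession directions [6, Theorem 4.3.1]. The main new ingredient is a transversal estimate that is affine in the Hessian up to a total derivative, and therefore survives averaging along rays.

Section 2 introduces an additive invariant, the degree of a cone. Section 3 proves the transversal estimate and Section 4 the main result. Section 5 discusses sharpness, Section 6 treats homogeneous barriers in dimension 3, and Section 7 contains examples.

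## 2 The degree of a cone

We shall take limits of barriers. We therefore require only that $F''$ be locally Lipschitz and that (1) hold almost everywhere. By mollification, the first inequality in (1) then holds in integrated form on every segment. This class contains the usual $C^3$ barriers and is closed under restriction to affine subspaces that meet $K^o$.

Put $\pi(x)=-F'(x)$. The following facts from [7, Chapter 2] hold in this class with the same proofs:

- $x+h\in K^o$ whenever $\|h\|_x<1$;
- $\|w\|_x\le\langle\pi(x),w\rangle$ for $w\in K$, and $\langle\pi(x),x\rangle\le\nu$;
- the conjugate $F^*(s)=\sup_x(-\langle s,x\rangle-F(x))$ is self-concordant on the interior of the dual cone $K^*$, and at $\pi(x)$ it has gradient $-x$ and Hessian $F''(x)^{-1}$.

Since $\|x\|_x\le\nu$, the function $F^*$ is a $\nu^2$-barrier on $K^*$.

Let $|h|_x=\min\{t\mid tx\pm h\in K\}$, and for a subspace $L$ let $|h|_{x,L}=\min_{k\in L}|h+k|_x$. The first two facts give

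$$|h|_x\le\|h\|_x\le\langle\pi(x),x\rangle\,|h|_x\le\nu|h|_x.\tag{3}$$

They also show that

$$|F(x)-F(x')|\le\nu\log t\quad\text{if } tx-x',\ tx'-x\in K.\tag{4}$$

For $R>0$ define

$$m_R(F,x)=\frac{F(\exp(-R)x)-F(x)}R\le\nu .$$

This is the mean of $\langle\pi(X),X\rangle$ over $X=\exp(-r)x$, $r\in[0,R]$. The *degree* of $K$ is

$$\delta(K)=\inf_\nu\ \liminf_{R\to\infty}\ \inf\{m_R(F,x)\mid F\text{ a }\nu\text{-barrier on }K\}.$$

By (4) it does not depend on $x$. It is at least 1, it does not increase under sections meeting $K^o$, and it is a lower bound on the parameter of every barrier on $K$.

**Lemma 2.1.** *(a) If $\delta(K)<d$ and $x\in K^o$, there is a functional $\bar\pi$ in the interior of $K^*$ with $\bar\pi(x)<d$ and $\bar\pi(w)\ge|w|_x$ for all $w\in K$.*

*(b) $\delta(K^*)=\delta(K)$.*

*Proof.* For every $\lambda>0$ the functional $s=\lambda\pi(\lambda x)$ satisfies $s(w)\ge|w|_x$ on $K$ and $s(x)\le\nu$. Choose $F,R$ with $m_R(F,x)<d$ and average $s$ over $\lambda=\exp(-r)$, $r\in[0,R]$. This proves (a).

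The same two inequalities confine $\lambda\pi(\lambda x)$ to a compact subset of the interior of $K^*$ that is independent of $F$ and $\lambda$. Moreover $|F^*(\pi(X))+F(X)|\le\nu$ for all $X$. Fix an interior point $s$ of $K^*$ and let $\lambda=\exp(-R)$. Applying (4) to $F^*$ gives

$$F^*(s)-F^*(s/\lambda)=F(\lambda x)-F(x)+O(1),$$

uniformly in $F$ and $R$. Thus the $\nu^2$-barrier $G=F^*(\cdot/\lambda)$ has $m_R(G,s)=m_R(F,x)+O(1/R)$. Hence $\delta(K^*)\le\delta(K)$, and (b) follows by symmetry. □

For a proper face $\Phi$ of $K$, let $K/\Phi$ be the closure of $K+\operatorname{span}\Phi$ modulo its lineality space. This is a regular cone of positive dimension. A chain of faces $\{0\}=\Phi_0\subsetneq\dots\subsetneq\Phi_l=K$ has the *factors* $K_j=\Phi_j/\Phi_{j-1}$, each $\Phi_j$ being regarded in its own span. The factors of a direct product arise in this way.

**Lemma 2.2.** *If $K$ has a $\nu$-barrier, then so has $\Phi\times(K/\Phi)$.*

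*Proof.* We may assume $\Phi\neq\{0\}$. Let $T$ be the closure of $K+\operatorname{span}\Phi$, and let $V$ be a complement of its lineality space. Put

$$C=\Phi\times(T\cap V),\qquad C_\varepsilon=\{(u,v)\in\operatorname{span}\Phi\times V\mid u+\varepsilon v\in K\}.$$

If $(u,v)\in C^o$, then $v\in K^o-\mathbb R_+u$, so $u+\varepsilon v\in K^o$ for small $\varepsilon$. By convexity, each compact subset of $C^o$ eventually lies in $C_\varepsilon^o$. Each point outside $C$ eventually lies outside $C_\varepsilon$.

Normalize the $\nu$-barriers $F(u+\varepsilon v)$ on $C_\varepsilon$ to vanish at a fixed point of $C^o$. By (1) and (3), their gradients, their Hessians and the Lipschitz constants of their Hessians are locally bounded as $\varepsilon\to0$. A subsequence therefore converges locally in $C^2$ to a function $G$ satisfying (1).

In the limit we have $\|h\|_X\ge1$ whenever $X+h\notin C^o$. Hence $G''$ is positive definite. On a segment $X_0+t(X_1-X_0)$ with $X_1\in\partial C$, the second derivative of $G$ is at least $(1-t)^{-2}$. So $G$ tends to $+\infty$ at $\partial C$. □

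**Proposition 2.3.** *If $K$ has a $\nu$-barrier and $K_1,\dots,K_l$ are the factors of a chain of faces, then $\nu\ge\sum_j\delta(K_j)$.*

*Proof.* Repeated use of Lemma 2.2 gives a $\nu$-barrier $G$ on $K_1\times\dots\times K_l$. Pass from $x$ to $\exp(-R)x$ by scaling one component at a time. At each step $G$, with the other components frozen, is a $\nu$-barrier on $K_j$. The step therefore increases $G$ by at least $R\delta(K_j)-o(R)$. The total increase is at most $\nu R$. □

## 3 Transversal growth along a 2-dimensional section

In this section we show that a degree below 3 limits how fast $K$ can change in directions transversal to a plane. For $0\le c\le\frac12$ put

$$\zeta=\frac{2-c}{2+c},\qquad\theta=\frac{c(5-2c)}{2(1+c)(2-c)}\in[0,\tfrac12].$$

**Lemma 3.1.** *Let $H$ be a symmetric $2\times2$ matrix with $H\succeq\operatorname{diag}(1,0)$ and $H\succeq\operatorname{diag}(0,1)$. Let $Q=c^2H_{11}+2c(1+c)H_{12}+(1+c)^2H_{22}$. Then*

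$$(1+\zeta)^{3/2}\sqrt Q+\frac{c\,(cH_{11}+(1+c)H_{12})}Q-(1+c)\le3\zeta+\zeta(1+c)^2(H_{11}+2\theta H_{12}+H_{22}-\nu_c).$$

*Proof.* Write $H-\operatorname{diag}(1,0)$ as the Gram matrix of vectors $v_1,v_2$, and put $v=cv_1+(1+c)v_2$ and $Q_0=2+c$. Then $|v|^2=Q-c^2$ and $cH_{11}+(1+c)H_{12}=c+\langle v,v_1\rangle$.

Eliminating $v_2$, we find that the right-hand side equals

$$3\zeta+\zeta(Q-Q_0)+\frac c{Q_0}\langle v,v_1\rangle+\frac{2+3c-3c^2}{Q_0}|v_1|^2 .$$

The last coefficient is at least 1. Put $Q=Q_0t^2$ and note that $1+\zeta=4/Q_0$. The right-hand side minus the left-hand side is then at least

$$\frac{4(t-1)^2-c^2(t-t^{-1})^2}{Q_0}+c\Big(\frac1{Q_0}-\frac1Q\Big)\langle v,v_1\rangle+|v_1|^2 .$$

Since $|v|^2\le Q$, the last two terms add up to at least $-c^2(t-t^{-1})^2/(4Q_0)$. The whole expression is therefore at least

$$\frac{(t-1)^2}{Q_0}\Big(4-\frac54c^2(1+t^{-1})^2\Big).$$

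Finally $Q\ge(1+c)^2$ gives $t^2\ge\frac12$, so the bracket is at least $4-\frac5{16}(1+\sqrt2)^2>0$. □

For the rest of the section let $e,y\in\partial K$ satisfy $x=e+y\in K^o$, and let $L=\operatorname{span}\{e,y\}$.

**Proposition 3.2.** *If $\delta(K)\le\nu_c$ with $0<c\le\frac12$, then for all $z\in\mathbb R^n$ and $0<\varepsilon\le1$,*

$$|z|_{e+\varepsilon y,L}\le11\,\varepsilon^{c-1}|z|_{x,L}.$$

*Proof.* By continuity in $c$ we may assume $\delta(K)<d<\nu_c$ for some $d$. We may also assume $z\notin L$. For some fixed $\nu$ there are arbitrarily large $R$ and $\nu$-barriers $F$ with $m_R(F,x)\le d$. All terms $O(1/R)$ below are uniform in $F$.

*A pointwise inequality.* On the quadrant $X=ae+by$, $a,b>0$, put

$$D_1=a\partial_a,\qquad D_2=b\partial_b,\qquad D=cD_1+(1+c)D_2 .$$

Thus $D$ is differentiation along the vector field $h=c\,ae+(1+c)\,by$. Let $H$ be the Gram matrix of $ae,by$ with respect to $F''(X)$, and let

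$$\pi_1=\langle\pi(X),ae\rangle,\qquad\sigma=\langle\pi(X),X\rangle,\qquad N=\min_{k\in L}\|z+k\|_X .$$

The lines $\mathbb Re$ and $\mathbb Ry$ miss $K^o$, and hence miss the open unit ellipsoid at $X$. So $H$ satisfies the hypotheses of Lemma 3.1, and $Q=\|h\|_X^2$.

Let $w$ be a multiple of the minimizing vector $z+k$, scaled so that $\|w\|_X^2=\zeta Q$. It is $F''(X)$-orthogonal to $L$. Adding (1) for the directions $h+w$ and $h-w$ gives

$$F'''[h,h,h]+3F'''[h,w,w]\ge-2(1+\zeta)^{3/2}Q^{3/2}.\tag{5}$$

The left-hand side involves only derivatives of $F''$ along $L$. By mollification and integration along segments, (5) therefore holds almost everywhere on the quadrant even if $F''$ is only Lipschitz.

We have $F'''[h,w,w]=2\zeta Q\,D\log N$. Since $Dh=(1+c)h-c\,ae$, we also have

$$DQ=F'''[h,h,h]+2(1+c)Q-2c\,(cH_{11}+(1+c)H_{12}).$$

Insert both identities into (5), divide by $2Q$ and apply Lemma 3.1. This gives

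$$-D\big(3\zeta\log N+\tfrac12\log Q\big)\le3\zeta+\zeta(1+c)^2\big(\|X\|_X^2-2(1-\theta)H_{12}-\nu_c\big).\tag{6}$$

*Averaging.* Let $0\le\ell\le\ell_0=\log(1/\varepsilon)$ and $X_\ell=e+\exp(-\ell)y$. For a function $f$, let $\bar f(\ell)$ be its mean over the points $\exp(-r)X_\ell$, $r\in[0,R]$. The mean of $D_2f$ is $-\bar f'$. If $f$ is bounded, the mean of $(D_1+D_2)f$ is $O(1/R)$, so the mean of $Df$ is $-\bar f'+O(1/R)$.

On the ray through $X_\ell$ the facts of Section 2 give

$$1\le\pi_1\le\sigma-1,\qquad(1+c)^2\le Q\le(1+c)^2\sigma^2,\qquad|z|_{X_\ell,L}\le aN\le\sigma|z|_{X_\ell,L}.\tag{7}$$

In particular $\sigma$, $\log Q$ and $g=\log(aN)$ are bounded. By (4), $\bar\sigma\le d+O(1/R)$. Direct differentiation yields

$$D\log N=Dg-c,\qquad H_{12}=-D_2\pi_1,\qquad\|X\|_X^2=\sigma-(D_1+D_2)\sigma .$$

Now average (6). For large $R$ the negative term $d-\nu_c$ absorbs all errors. It follows that

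$$\Psi(\ell)=\bar g+\frac1{6\zeta}\overline{\log Q}+\frac23(1+c)^2(1-\theta)\,\bar\pi_1-(1-c)\ell$$

is nonincreasing on $[0,\ell_0]$.

Use the lower bounds of (7) at $\ell_0$ and the upper bounds at $0$. By Jensen's inequality $\overline{\log\sigma}\le\log\nu_c$, so

$$\log\frac{|z|_{e+\varepsilon y,L}}{|z|_{x,L}}-(1-c)\ell_0\le\Big(1+\frac1{3\zeta}\Big)\log\nu_c+\frac23(1+c)^2(\nu_c-2).$$

The right-hand side is at most $\frac{14}9\log3+\frac23<\log11$. □

Choose supporting functionals $a,b\in K^*$ with $a(y)=b(e)=0$ and $a(e)=b(y)=1$. They extend the coordinates $a,b$ on $L$.

**Lemma 3.3.** *Let $\delta(K)\le\nu_c$ with $0<c\le\frac12$, and let $w\in K$ and $x-w\in K$. Then:*

*(a) $a(w)\,b(w)^{1-c}\le22\,|w|_{x,L}$ if $w\in\partial K$;*

*(b) $|w|_{x,L}\le132\,a(w)^c$.*

*Proof.* Both $A=a(w)$ and $B=b(w)$ lie in $[0,1]$.

(a) Assume $A,B>0$. Write $w=Ae+By+z$, so that $a(z)=b(z)=0$. Put $X=\frac A2(e+By)$, and suppose that $|z|_{X,L}<1$. Then $X\pm(z+k)\in K^o$ for some $k\in L$. Applying $a$ and $b$ to $X-z-k$ shows that $X-k\in K^o$. Hence

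$$w=(X+z+k)+(X-k)+(1-A)By\in K^o,$$

a contradiction. Thus $1\le|z|_{X,L}\le22A^{-1}B^{c-1}|w|_{x,L}$ by Proposition 3.2.

(b) Take $\bar\pi$ from Lemma 2.1(a) with $\bar\pi(x)<3$. Let $t\in(0,3)$ be such that $\bar\pi-ta\in\partial K^*$, and put $L^*=\operatorname{span}\{a,\bar\pi\}$. Choose $\eta$ so that $z=w-\eta y-Ax$ satisfies $\bar\pi(z)=0$. Then $z$ is annihilated by all of $L^*$.

There is $s\in K^*$ with $s(x)=1$ and $|s(z)|=|z|_x$. Since $\bar\pi\pm s\in K^*$, we have $|s|_{\bar\pi}\le1$. By Lemma 2.1(b), Proposition 3.2 applies to $K^*$ and the pair $ta,\ \bar\pi-ta$. For $\xi=\bar\pi+(\varepsilon^{-1}-1)ta$ it yields $s'\in s+L^*$ with $|s'|_\xi\le11\varepsilon^c$.

Write $z=z_+-z_-$ with $z_\pm\in K$, taking $z_+=w$ if $\eta\ge0$ and $z_-=Ax$ otherwise. Because $\xi(z)=0$, in both cases $\xi(z_+)=\xi(z_-)\le3+3A/\varepsilon$. Therefore

$$|w|_{x,L}\le|z|_x=|s'(z)|\le66\,\varepsilon^c(1+A/\varepsilon).$$

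Take $\varepsilon=A$, or let $\varepsilon\to0$ if $A=0$. □

## 4 Main result

We now apply Lemma 3.3 to several chords through one point.

**Assumption 4.1.** *Let $x\in K^o$, and let $e_1,\dots,e_m\in\partial K$ be such that $y_k=x-e_k\in\partial K$. Suppose that $x=\sum_kq_ke_k$ with $q_k\ge0$, and put $S=\sum_kq_k$.*

We call such data a *configuration*. Any chord through $x$ takes this form once its endpoints are scaled suitably. If $m=n$ and the $e_k$ are linearly independent, the $q_k$ are the cross-ratios of [3], by formula (15) there. By [3, Lemmas 5.1 and 5.3], one can make them nonnegative by exchanging endpoints, without changing the bound of [3, Theorem 4.4]. We do not need linear independence.

Note that $\sum_kq_ky_k=(S-1)x$, so $S>1$. Let $a,b$ be supporting functionals for the pair $e_i,y_i$ as in Section 3. Then

$$\sum_{k\ne i}q_ka(e_k)=1-q_i,\qquad\sum_{k\ne i}q_kb(y_k)=S-1-q_i.\tag{8}$$

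Hence the numbers

$$\frac{1-q_i}{S-q_i},\qquad\frac{S-1-q_i}{S-q_i}$$

are nonnegative, and their sum is at most 1. Call the smaller one $u_i$ and the larger one $v_i$, and define

$$\mu_i=\frac{3\log(u_iv_i)}{\log(u_iv_i^2/3000)}\le3.$$

We set $\mu_i=3$ if $u_i=0<v_i$, and $\mu_i=0$ if $v_i=0$.

**Proposition 4.2.** *Under Assumption 4.1, $\delta(K)\ge\max\{\nu_*,\mu_1,\dots,\mu_m\}$. More precisely, if $\delta(K)\le\nu_c$ with $0<c\le\frac12$, then for all $i$*

$$v_i^{1-c}\le3000\,u_i^c.\tag{9}$$

*Proof.* We have $|e_k|_x=|y_k|_x=1$. Any $\bar\pi$ from Lemma 2.1(a) therefore satisfies $\bar\pi(x)\ge S$ and $(S-1)\bar\pi(x)\ge S$. This gives $\delta(K)\ge\nu_*\ge2$.

Fix $i$, and let $L=\operatorname{span}\{e_i,y_i\}$. Apply Lemma 3.3(a) to $y_k$ and Lemma 3.3(b) to $e_k$. Since $|y_k|_{x,L}=|e_k|_{x,L}$, we obtain

$$(1-a(e_k))\,b(y_k)^{1-c}\le2904\,a(e_k)^c .$$

As $a(e_k),b(y_k)\in[0,1]$, it follows that $b(y_k)^{1-c}\le3000\,a(e_k)^c$.

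The function $t^{c/(1-c)}$ is concave. Averaging over $k\ne i$ with the weights $q_k/(S-q_i)$ and using (8) gives

$$\Big(\frac{S-1-q_i}{S-q_i}\Big)^{1-c}\le3000\Big(\frac{1-q_i}{S-q_i}\Big)^c .$$

Exchanging $e_k$ with $y_k$ for all $k$, and $a$ with $b$, gives the same inequality with the two fractions exchanged. This proves (9).

If $\delta(K)\ge3$, then $\delta(K)\ge\mu_i$ trivially. Otherwise take $c=3/\delta(K)-1$. If $u_i=0$, then (9) forces $v_i=0$. If $u_i>0$, then (9) reads $c\le\log(3000/v_i)/\log(1/(u_iv_i))$, which is $\delta(K)\ge\mu_i$. □

Let $\nu_\sharp(K)$ be the supremum of $\max\{\nu_*,\mu_1,\dots,\mu_m\}$ over all configurations in $K$ and in $K^*$. For a ray put $\nu_\sharp=1$. Lemma 2.1(b) and Propositions 2.3 and 4.2 now give our main result.

**Theorem 4.3.** *Let $K$ be a regular convex cone, and let $K_1,\dots,K_l$ be the factors of any chain of faces of $K$. Then every $\nu$-barrier on $K$, logarithmically homogeneous or not, satisfies*

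$$\nu\ge\sum_{j=1}^l\delta(K_j)\ge\sum_{j=1}^l\nu_\sharp(K_j).$$

Theorem 4.4 of [3] is the case $l=1$ with the terms $\mu_i$ omitted.

## 5 Properties of the bound

We have not optimized the constant 3000, and $\mu_i$ exceeds 2 only when $v_i/u_i$ is very large. The exponents in (9), however, are best possible.

**Proposition 5.1.** *For $0<c\le\frac12$ we have $\nu_\sharp(\mathcal P_c)=\delta(\mathcal P_c)=\nu_c$. For $c<\frac12$ there are configurations in $\mathcal P_c$ along which*

$$u_1\to0,\qquad v_1^{1-c}/u_1^c\to1,\qquad\mu_1\to\nu_c,\qquad\nu_*\to2 .$$

*Proof.* By [9, Theorem 1.1], $\mathcal P_c$ has a $\nu_c$-barrier, so $\nu_\sharp\le\delta\le\nu_c$. The case $c=\frac12$ follows from $\nu_*\ge2$.

Let $c<\frac12$. For small $u>0$ define $v>u$ and $w$ by

$$w=u^c(1-v)^{1-c}=(1-u)^cv^{1-c}.$$

Take $x=(1,1,0)$, $e_1=(1,0,0)$ and $e_{2,3}=(u,1-v,\pm w)$. This is a configuration with

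$$q_1=1-\frac u{1-v},\qquad q_2=q_3=\frac1{2(1-v)},\qquad u_1=u,\qquad v_1=v .$$

As $u\to0$ we have $S\to2$ and $v\sim u^{c/(1-c)}$. Hence $\mu_1\to3/(1+c)$. □

Taking $c$ small shows that, for one and the same set of cross-ratios, $\nu_*$ can be arbitrarily close to 2 while $\mu_1$ is arbitrarily close to 3.

The next statement is the analogue of [8, Corollaries 2 and 3] for the degree. Through Theorem 4.3 it applies to all barriers and adds over factors.

**Corollary 5.2.** *Let $K\subset\mathbb R^3$. Suppose that near a boundary point a compact section of $K$ is the epigraph of a convex function $f\ge0$ with $f(0)=0$. If $\log f(z_j)/\log|z_j|\to p\in[1,\infty]$ along some sequence $z_j\to0$, then*

$$\delta(K)\ge\frac3{1+\min\{1/p,\,1-1/p\}}.$$

*Proof.* Suppose that $\delta(K)=\nu_c<3$. Let $y$ lie on the ray through the given boundary point, and choose $x$ in the section, on the vertical axis. Let $w$ be a fixed small multiple of the boundary point $(z,f(z))$.

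For the supporting functional $a$ given by the horizontal axis, $a(w)$ is proportional to $f(z)$. Also $|w|_{x,L}$ is proportional to $|z|$, and $b(w)$ is bounded away from zero for small $z$. Lemma 3.3(b), together with part (a) with $e$ and $y$ exchanged, gives

$$C^{-1}f(z)^{1-c}\le|z|\le Cf(z)^c .$$

Hence $c\le1/p\le1-c$. □

## 6 Relation with the bound of Pirau and Hildebrand

In this section we treat logarithmically homogeneous $C^3$ barriers in dimension 3, for which much better constants are available.

Let $K\subset\mathbb R^3$ project onto $\mathbb R^2_+$ along the $z$-axis, with bounded fibres. For $k=(k_1,k_2)>0$ let $2W(k)$ be the length of the fibre over $k$. The ratio $V=W(k)/(k_1^ck_2^{1-c})$ depends only on $r=k_1/k_2$.

If $K$ has such a barrier with parameter $\nu_c$, then [8, Theorem 1] gives $V(r_1)\le(\nu_c-1)V(r_2)$ for $r_1<r_2$. Put

$$\rho_1=\frac{1+c}c,\qquad\rho_2=\frac{2-c}{1-c},\qquad\Gamma=(\nu_c-1)\frac{\rho_1^c}{\rho_2^{1-c}}.$$

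Since $t\log(1+1/t)$ is increasing, $\Gamma<\nu_c-1$ for $c<\frac12$.

**Theorem 6.1.** *Let $0<c<\frac12$, and suppose that $K$ has a logarithmically homogeneous $C^3$ barrier with parameter at most $\nu_c$. Then $V(r_1)\le\Gamma\,V(r_2)$ whenever $r_2/r_1\ge\rho_1\rho_2$.*

*Proof.* After multiplying $F$ by a constant we may assume that its parameter is $\nu=\nu_c$. Put $\kappa=\sqrt{\nu-1}$.

Over a base point $X=(a,b)>0$, consider the minimizer of $F$ on the fibre. Let $H$ be the Schur complement of $F_{zz}$ in the Hessian at this minimizer, and put $M(X)=a^cb^{1-c}\sqrt{F_{zz}/\nu}$. By [8, Lemma 5], $M$ is a nonincreasing function of $a/b$.

Write $k=m(X+\tau U)$, where $H[X,U]=0$, $H[U,U]=\nu$ and $U=(\varphi_1a,-\varphi_2b)$ with $\varphi_1,\varphi_2>0$. For a vector $E$ over $k$ we have $\langle\pi,E\rangle=\nu m$ and $\|E\|^2=\nu m^2(1+\tau^2)+F_{zz}(z-z_0)^2$, where $z_0$ depends only on $k$ and $X$.

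The cone $K$ lies in $\{\|E\|\le\langle\pi,E\rangle\}$. It contains the cone $\{\kappa\|E\|\le\langle\pi,E\rangle\}$ generated by the unit ellipsoid. Hence $\varphi_1,\varphi_2\in[1/\kappa,\kappa]$. With $A=1+\varphi_1\tau$ and $B=1-\varphi_2\tau$ we also get

$$\sqrt{\kappa^{-2}-\tau^2}\le M(X)\,V(r)\,A^cB^{1-c}\le\sqrt{\kappa^2-\tau^2},\qquad\frac AB=\frac r{a/b},$$

the lower bound applying when $|\tau|\le1/\kappa$. Let $X_0$ have ratio $a/b=\rho_1r_1$.

For $r=r_2$, increase $a/b$ from $X_0$ and stop at the first $X$ with $\tau\le1/(2\kappa)$. Then $A\le\frac32$. If $X=X_0$, we have $B\le A/\rho_2$. Otherwise $\tau=1/(2\kappa)$ and $B\le1-1/(2\kappa^2)=3/(2\rho_2)$. In both cases

$$M(X_0)V(r_2)\ge M(X)V(r_2)\ge\frac{\rho_2^{1-c}}{\sqrt3\,\kappa}.$$

For $r=r_1$, write $\tau=-\kappa s$. Decrease $a/b$ from $X_0$ and stop at the first $X$ with $s\le\frac12$. Then $A\ge1-\kappa^2s$. If $X=X_0$, we have $B=\rho_1A$. Otherwise $s=\frac12$ and $B\ge\frac32=\rho_1(1-\kappa^2/2)$. In both cases $A^cB^{1-c}\ge\rho_1^{1-c}(1-\kappa^2s)$.

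The function $\sqrt{1-s^2}/(1-\kappa^2s)$ increases on $[0,\frac12]$, so

$$M(X_0)V(r_1)\le M(X)V(r_1)\le\frac{\kappa\rho_1^c}{\sqrt3}.$$

Dividing the two estimates proves the theorem. □

To compare the bounds, take three linearly independent $e_k$ in Assumption 4.1. Suppose that a reflection of $K$ fixes $e_1,y_1$ and exchanges $e_2,e_3$, as in the examples of [3, Section 7]. Let

$$u=\frac{1-q_1}{S-q_1}>0,\qquad v=\frac{S-1-q_1}{S-q_1}>0 .$$

The fibres over $(u,1-v)$ and $(1-u,v)$ in the direction $e_2-e_3$ have equal length. Theorem 6.1 therefore gives

$$\Big(\frac{1-u}u\Big)^c\Big(\frac v{1-v}\Big)^{1-c}\le\Gamma\qquad\text{if }\ \frac{(1-u)(1-v)}{uv}\ge\rho_1\rho_2 .$$

For $u=0.01$ and $v=0.1$, the lower bounds on $\nu$ are $2.1$ from (2), about $2.22$ from [8], and about $2.25$ from Theorem 6.1. A power cone with optimal parameter about $2.27$ realizes these data.

## 7 Further examples

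### 7.1 Products of standard cones

**Corollary 7.1.** *Let $K$ be the product of power cones $\mathcal P_{c_1},\dots,\mathcal P_{c_m}$ with $0<c_j\le\frac12$, of $k$ exponential cones, and of a symmetric cone of rank $r$. The least parameter of a self-concordant barrier on $K$, logarithmically homogeneous or not, is*

$$\sum_{j=1}^m\frac3{1+c_j}+3k+r .$$

*Proof.* The exponential cone has a 2-dimensional face, and hence a chain of faces with three factors. A symmetric cone of rank $r$ has a chain with $r$ factors [5, Theorem 20]. Thus $K$ has a chain whose factors are the $\mathcal P_{c_j}$ and $3k+r$ further cones, each of degree at least 1. Theorem 4.3 and Proposition 5.1 give the lower bound.

The bound is attained by a sum of known barriers: those of [9, Theorem 1.1] on the power cones, a 3-barrier on each exponential cone [4], and the logarithmic determinant on the symmetric cone. □

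Already for a single power cone, this extends the optimality statement of [9] to barriers that are not logarithmically homogeneous.

### 7.2 Norm cones and prisms

The $p$-norm cone in dimension at least 3 has a three-dimensional section to which Corollary 5.2 applies with exponent $p$. Every barrier on a product of such cones, with exponents $p_j$, therefore satisfies

$$\nu\ge\sum_j\frac3{1+\min\{1/p_j,\,1-1/p_j\}}.$$

We do not know whether this is attained for $p\notin\{1,2,\infty\}$, even for a single three-dimensional factor.

Finally, let $D$ be a compact section of $\mathcal P_c$, and let $K$ be the cone over the prism $D\times[0,1]^k$. It has a chain of faces whose factors are $\mathcal P_c$ and $k$ rays. Every barrier on $K$ therefore has parameter at least $k+3/(1+c)$.
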